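# Convex Level Sets and a Sharp Sampling Threshold for Eliciting Performative Point Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster whose reports influence the outcome can raise her score by steering instead of predicting. Boeken, Zoeter and Mooij (2025) counter this by scoring conditional probabilistic forecasts on a batch of independent observations. They leave open continuous actions, and conjecture an extension to point forecasts. We determine which functionals can be elicited, for bounded payments and measurable functionals on a convex, dominated class of distributions. With a continuum of actions, elicitation is possible if and only if the level sets are closed and convex. In that case $1+\varepsilon$ observations suffice on average, under arbitrary performativity. The tail of the batch size $N$ is subject to a sharp threshold. The mode or a quantile of a count can be elicited with $\mathbb P(N>n)\le T(n)$ if and only if

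$$\sum_{n\ge1} n^{-3/2}\sqrt{\log(1/T(n))}<\infty .$$

If the series diverges, and $T$ is regular or the class is finite-dimensional, then only functionals defined by moment equations can be elicited, and for these two observations suffice. For batch scoring, the conjecture therefore fails at every fixed batch size. It holds with a random batch size, under separability and growth conditions on the scoring function.

## 1 Introduction

A health authority asks for the median number of hospital admissions at each level of contact restrictions, and then chooses a level. A physician asks which outcome is most likely at each dose, and then prescribes one. Such forecasts are *performative* (Perdomo et al., 2020): they help to produce the data on which they are judged. Under an ordinary scoring rule, the forecaster can gain by misreporting so that the chosen action has an easily predicted outcome.

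Boeken et al. (2025) prove that this problem persists even if the outcome depends on the forecast only through the action. One of their remedies is to charge the forecaster an unbiased estimate of the divergence between her forecast and the distribution it induces. All correct forecasts then earn the same expected score, and steering gains nothing. Their construction needs a full predictive distribution and repeated observations of every action. They name continuous actions as an open direction, and conjecture that the theory extends to point forecasts through consistent scoring functions.

This paper asks which functionals can be elicited by *any* scoring method, and from how many observations. We allow the principal to randomise, to sample sequentially and to pay any bounded amount. Under the assumptions of Section 2, for a continuum of actions, the answer has three cases.

| Level sets of the functional | Examples | Observations needed |
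|---|---|---|
| Given by moment equations | full distribution, mean of a bounded outcome | two |
| Closed and convex, but not given by equations | mode, quantiles of counts | a random number whose tail satisfies the series condition |
| Not closed, or not convex | variance | no method exists |

In infinite dimensions, the general lower bound in the middle row assumes a regular tail bound. For modes and quantiles it holds for every tail bound. For example, the tail $\exp(-n/(\log n)^{\beta})$ is attainable exactly when $\beta>2$. Fixed, Poisson and geometric batch sizes all fail.

### 1.1 Related work and detailed contributions

Scoring forecasts that guide decisions goes back to Othman and Sandholm (2010). Known remedies use a known randomised decision rule (Chen et al., 2014), payment by realised utility (Oesterheld and Conitzer, 2020), bounds on the forecaster's influence (Oesterheld et al., 2023), or competing forecasters (Hudson, 2025; Hudson et al., 2026). We keep the setting of Boeken et al. (2025), which is the closest work: there is one forecaster, and the principal does not know how the world reacts.

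Convex level sets are necessary for classical elicitability (Osband, 1985; Lambert et al., 2008; Gneiting, 2011). They are sufficient for suitably continuous real-valued functionals (Steinwart et al., 2014), but not in general. They cease to be necessary once a score may use several observations (Casalaina-Martin et al., 2017). Theorem 1 shows that with continuous actions, convexity and closedness together are necessary and sufficient, with or without performativity. The necessity proof hides a mixture in a continuous covariate, a device familiar from distribution-free inference (Barber, 2020; Shah and Peters, 2020).

For a fixed batch size, expected scores are polynomials in the distribution. Casalaina-Martin et al. (2017) use this to limit elicitation, and McCormack (2025) uses it to characterise hypotheses with unbiased tests. For random sample sizes the closest results concern Bernoulli factories. There, exponential tails correspond to analytic functions (Nacu and Peres, 2005), and polynomial tails to finite smoothness or polynomial approximation rates (Holtz et al., 2011; Taylor, 2026). Theorem 2 locates the exact boundary for performative elicitation, which lies strictly between these regimes. Theorem 3 shows that on the light-tailed side, sequential sampling achieves no more than two observations. The analytic arguments are modelled on the quasi-analyticity theorems of Ingham (1934) and Beurling (see Koosis, 1988).

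Theorem 4 settles the conjecture on consistent scoring functions for batch scoring. Corollary 1 removes the utility gap that Boeken et al. (2025) need for incentive compatibility. Our constructions use three known devices: instruments for conditional moment restrictions (Bierens, 1982; Andrews and Shi, 2013; Muandet et al., 2020), the Poisson estimator (Beskos et al., 2006), and randomised antithetic telescoping (Blanchet and Glynn, 2015).

## 2 Point forecasts, scoring methods and sampling budgets

Let the spaces $\mathcal A$ of actions, $\mathcal Y$ of outcomes and $\mathcal R$ of reports be standard Borel, with $|\mathcal A|,|\mathcal R|\ge2$. Let $\mathcal P$ be a set of distributions on $\mathcal Y$. A *functional* $\Gamma$ assigns to each $P\in\mathcal P$ a non-empty set $\Gamma(P)\subseteq\mathcal R$. Its *level sets*

$$L_r:=\{P\in\mathcal P: r\in\Gamma(P)\}$$

are assumed non-empty. We write $Pv:=\int v\,dP$, and $\|\cdot\|$ for the total variation norm. A level set is *closed* if it is closed in $\mathcal P$ for this norm.

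Our characterisations use the following assumption.

**Assumption 1.** The class $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and $r\mapsto\inf_{Q\in L_r}\|P-Q\|$ is measurable for every $P\in\mathcal P$.

This allows all distributions on a countable set, or all densities on $\mathbb R^d$. Measurability is automatic if $\mathcal R$ is countable.

A *forecast* is a measurable map $f:\mathcal A\to\mathcal R$. A *model* $M$ specifies for each $f$ a distribution and a Markov kernel,

$$\pi_f=P_M(A\mid \mathrm{do}(f)),\qquad K_f(a)=P_M(Y\mid A=a,\mathrm{do}(f))\in\mathcal P .$$

Let $\mathcal M_{\rm pc}$ be the class of all models. A model is *forecast-invariant* if $K_f$ does not depend on $f$, and *non-performative* if neither $K_f$ nor $\pi_f$ does. This gives classes $\mathcal M_{\rm np}\subseteq\mathcal M_{\rm inv}\subseteq\mathcal M_{\rm pc}$.

**Definition 1.** A forecast $f$ is *correct* for $M$ if $f(a)\in\Gamma(K_f(a))$ for all $a$. It is *observationally correct* if this holds for $\pi_f$-almost all $a$.

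After $f$ is announced, the principal may draw independent observations $Z_i=(A_i,Y_i)$ from $\pi_f\otimes K_f$. She also has an independent random seed. A *procedure* $(N,S)$ consists of a stopping time $N\ge1$ and a real output $S$ that is a measurable function of the seed and $Z_1,\dots,Z_N$. We require $N<\infty$ almost surely for every distribution of $Z_1$. The procedure is *oblivious* if $N$ depends only on the seed.

A *scoring method* assigns a procedure $(N_f,S_f)$ to each forecast. The expected score is $\bar S(f,M):=\mathbb E_M[S_f\mid\mathrm{do}(f)]$, and payments must be integrable in the models considered. The method is *bounded* if each $S_f$ is bounded. The bound may depend on $f$, although the bounded methods constructed in Sections 3–5 all have $|S_f|\le1$.

**Definition 2.** A scoring method *elicits* $\Gamma$ in $\mathcal M'$ if, for every $M\in\mathcal M'$ that has a correct forecast,

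- every correct forecast maximises $\bar S(\cdot,M)$, and
- every maximiser is observationally correct.

It is *exact* if $\bar S(f,M)\le0$ for all $f$ and all $M\in\mathcal M_{\rm pc}$, with equality if and only if $f$ is observationally correct for $M$.

For probabilistic forecasts in $\mathcal M_{\rm inv}$, to elicit is to be proper and observationally strictly proper in the sense of Boeken et al. (2025). Ties between several correct reports are treated as in Gneiting (2011). Exactness is the property they obtain for the negative performative divergence. An exact method elicits $\Gamma$ in $\mathcal M_{\rm pc}$.

**Definition 3.** A *budget* is a non-increasing function $T:\{1,2,\dots\}\to[0,1]$ with $T(1)>0$ and $T(n)\to0$. A procedure is *within* $T$ if $\mathbb P(N>n)\le T(n)$ for all $n$ and every distribution of $Z_1$. A method is within $T$ if all its procedures are. We put

$$W(n):=\log\frac1{T(n)}\in[0,\infty],\qquad I(T):=\sum_{n\ge1}\frac{\sqrt{W(n)}}{n^{3/2}} .$$

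The budget is *regular* if $W(n)/\sqrt n$ is eventually non-decreasing.

Fixed batch sizes and exponential tails give regular budgets with $I(T)=\infty$. Polynomial tails have $I(T)<\infty$.

## 3 Elicitability with continuous actions through convex level sets

With a continuum of actions, the principal may never see an action twice. The following theorem describes what she can still elicit. Proofs are collected in Appendix A.

**Theorem 1.** *Let $\mathcal A$ be uncountable and let Assumption 1 hold. The following are equivalent:*

*i) some bounded scoring method elicits $\Gamma$ in $\mathcal M_{\rm np}$;*

*ii) some bounded scoring method elicits $\Gamma$ in $\mathcal M_{\rm pc}$;*

*iii) for every $\varepsilon>0$ there is a bounded, oblivious, exact method with $\mathbb EN_f\le1+\varepsilon$ for all $f$;*

*iv) every level set of $\Gamma$ is closed and convex.*

**If the batch size is unrestricted, performativity does not reduce the class of elicitable functionals.**

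**Example 1.** Let $\mathcal Y\subset\mathbb R$ be finite with at least two points, and let $\mathcal P$ contain all distributions. Point masses have variance zero and their mixtures do not. Hence no bounded method elicits the conditional variance, however long it samples.

Now let a report be a set $r\subseteq\mathcal Y$, which is correct if $P(r)\ge0.9$. These level sets are closed and convex, so such prediction sets can be elicited under arbitrary performativity. They have no strictly consistent scoring function: the expected scores of $\mathcal Y$ and of a singleton would agree on an open set of distributions, and hence everywhere.

The construction has three steps. The first describes the level sets by moments.

**Definition 4.** The functional $\Gamma$ is *given by moment inequalities* if there are measurable $v_1,v_2,\ldots:\mathcal R\times\mathcal Y\to[-1,1]$ such that, for all $r$ and all $P\in\mathcal P$,

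$$r\in\Gamma(P)\iff Pv_j(r,\cdot)\le0\ \text{ for all } j .$$

It is *identifiable* if such a description holds with equations $Pv_j(r,\cdot)=0$.

We write $\operatorname{aff}$ for the affine hull in the space of signed measures, and $\overline{\operatorname{aff}}$ for its closure.

**Lemma 1.** *Let Assumption 1 hold. If all level sets are closed and convex, then $\Gamma$ is given by moment inequalities. If $L_r=\mathcal P\cap\overline{\operatorname{aff}}\,L_r$ for all $r$, then $\Gamma$ is identifiable.*

The second step is a penalty whose mean is exactly zero whenever an inequality holds, with or without slack.

**Lemma 2.** *Let $I(T)<\infty$. There is an oblivious procedure within $T$, with $|S|\le1$, such that for all i.i.d. observations $X_i\in[-1,1]$,*

$$\mathbb ES=0\ \text{ if }\ \mathbb EX_1\le0,\qquad \mathbb ES>0\ \text{ if }\ \mathbb EX_1>0 .$$

In the third step, the principal applies this penalty to a random inequality on a random set of actions. This step does not need Assumption 1, and $\mathcal A$ may be discrete or continuous.

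**Lemma 3.** *If $\Gamma$ is given by moment inequalities and $I(T)<\infty$, then there is a bounded, oblivious, exact method within $T$. If $\Gamma$ is identifiable, then there is such a method within every budget, with $N_f\le2$.*

The full distribution is identifiable: take $v_j(F,y)=\mathbb 1_{C_j}(y)-F(C_j)$ for a countable generating algebra $(C_j)$. So two observations suffice for probabilistic forecasts. By comparison, the estimators of Boeken et al. (2025, Section 5) require two observations of every action.

The need for convexity in Theorem 1 comes from the continuum of actions, as the discrete case shows.

**Proposition 1.** *Let $\mathcal A$ and $\mathcal Y$ be countable. A bounded exact method exists if all level sets are closed. Otherwise no bounded method elicits $\Gamma$, even in $\mathcal M_{\rm np}$.*

## 4 A sharp threshold for the batch size

Without performativity, one observation elicits the mode. We now show that performativity changes the sampling requirement, already for forecast-invariant models with two actions. From here on $\mathcal A$ may be discrete or continuous.

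Call a level set *flat* if $L_r=\mathcal P\cap\operatorname{aff}L_r$. A convex level set fails to be flat when some segment in $\mathcal P$ runs inside it for a positive length and then leaves it.

**Theorem 2.** *Let Assumption 1 hold. Suppose that all level sets are closed and convex, and that at least one is not flat. For every budget $T$ the following are equivalent:*

*i) some bounded method within $T$ elicits $\Gamma$ in $\mathcal M_{\rm inv}$;*

*ii) there is a bounded, oblivious, exact method within $T$;*

*iii) $I(T)<\infty$.*

**Example 2.** Let $\mathcal Y=\mathcal R$ be a set of at least two integers, and let $\mathcal P$ contain all distributions. Let $\Gamma$ be the mode, or the quantile at a level in $(0,1)$. The level sets are closed and convex. For $r'\ne r$, the report $r$ is correct for $(1-t)\delta_r+t\delta_{r'}$ when $t$ is small, but not when $t=1$. So $L_r$ is not flat. If $T(n)=\exp(-n/(\log n)^\beta)$ for large $n$, then a bounded method within $T$ elicits $\Gamma$ in $\mathcal M_{\rm inv}$ if and only if $\beta>2$.

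The lower bound rests on two facts. First, any method that elicits must behave like a divergence, whether or not it was designed as one.

**Lemma 4.** *Let a scoring method elicit $\Gamma$ in the forecast-invariant models in which every $\pi_f$ is a point mass. Fix $a_0\in\mathcal A$. There is a constant $c$ such that, for all $r\in\mathcal R$ and $P\in\mathcal P$, the expected score of the constant forecast $r$ on data from $\delta_{a_0}\otimes P$ equals $c$ if $P\in L_r$, and is less than $c$ otherwise.*

Second, the mean of a procedure with a light tail cannot be constant on one part of a segment and vary on another.

**Lemma 5.** *Let $I(T)=\infty$, and let $(N,S)$ be a procedure within $T$ with $|S|\le1$. For distributions $R_0,R_1$ and $u\in\mathbb R$, let $\gamma(u)$ be the mean of $S$ on data from $\cos^2(u)R_0+\sin^2(u)R_1$.*

*a) If $\gamma$ vanishes on an interval of positive length, then $\gamma\equiv0$.*

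*b) If $T$ is regular, then $\gamma$ is smooth. If in addition $\gamma^{(k)}(0)=0$ for all $k\ge0$, then $\gamma\equiv0$.*

The form of $I(T)$ comes from part a). The first $n$ observations determine $\gamma$ up to an error $e^{-W(n)}$. Smallness at that level spreads over a distance of order $\sqrt{W(n)/n}$. The series adds up these distances over all scales.

Part b) gives the full classification.

**Theorem 3.** *Let Assumption 1 hold, and let all level sets be closed and convex. Let $T$ be a budget, and suppose that $T$ is regular or that $\mathcal P$ is finite-dimensional. The following are equivalent:*

*i) some bounded method within $T$ elicits $\Gamma$ in $\mathcal M_{\rm inv}$;*

*ii) there is a bounded, oblivious, exact method within $T$;*

*iii) $I(T)<\infty$, or $\Gamma$ is identifiable.*

For uncountable $\mathcal A$, Theorem 1 shows that the hypothesis on the level sets is itself necessary for i). **With continuous actions, a regular budget therefore elicits either as much as unrestricted sampling, or as much as two observations.** Neither adaptive stopping nor forecast-invariance changes this.

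One observation is not enough. With $N=1$ the expected score in Lemma 4 is affine in $P$, so a report that is correct for $(P+Q)/2$ must be correct for both $P$ and $Q$. On a convex class, this excludes every non-constant single-valued functional.

## 5 Eliciting point forecasts with consistent scoring functions

A measurable $s:\mathcal R\times\mathcal Y\to\mathbb R$ is *strictly consistent* for $\Gamma$ if $\Gamma(P)=\arg\max_rPs(r,\cdot)$ for all $P\in\mathcal P$. We call it *separable* if there is a countable $\mathcal R_0\subseteq\mathcal R$ such that $\sup_{r\in\mathcal R_0}Ps(r,\cdot)=\max_{r\in\mathcal R}Ps(r,\cdot)$ for all $P\in\mathcal P$. This holds if $\mathcal R$ is countable, or if $\mathcal R\subseteq\mathbb R^d$ and expected scores are continuous in $r$.

The next theorem answers the conjecture of Boeken et al. (2025, Section 7) for batch scoring. It does not use Assumption 1, and it also covers unbounded payments.

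**Theorem 4.** *Let $s$ be separable and strictly consistent for $\Gamma$. Suppose that $|s(r,y)|\le C(r)w(y)$ for positive measurable functions $C$ and $w$, with $Pw<\infty$ for all $P\in\mathcal P$. Consider only models in which $w(Y)$ is integrable under every forecast.*

*a) If $w\equiv1$, there is a bounded, oblivious, exact method within every budget with $I(T)<\infty$.*

*b) For general $w$, there is an oblivious, exact method with integrable payments within every budget that is everywhere positive.*

*c) If $\mathcal P$ is convex and some level set is not flat, then no method with a bounded number of observations elicits $\Gamma$ in the forecast-invariant models, even with unbounded payments.*

Part a) covers quantiles of arbitrary distributions on $\mathbb R$, using the pinball score minus its value at $r=0$. Part b) covers means of unbounded outcomes. Part c) applies to Example 2, so the divergences of the zero-one and pinball scores have no unbiased estimator at any fixed batch size. Comparing b) with Theorem 2 shows that the threshold depends on payments being bounded.

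## 6 Incentive compatibility without a utility gap

Let $U(a,y)$ be a bounded measurable utility, and put $\bar U(f,M):=\mathbb E_M[U(A,Y)\mid\mathrm{do}(f)]$. Boeken et al. (2025, Section 4) obtain both optimal actions and observationally correct forecasts if the expected utilities of distinct actions differ by a known $\Delta>0$. A bounded utility has no such gap on infinitely many actions. An exact method does not need one.

**Corollary 1.** *Let $S$ be exact. Let $M$ be a model in which some observationally correct forecast maximises $\bar U(\cdot,M)$. Then the expectation of $U(A_1,Y_1)+S_f$ is maximised precisely by the forecasts that are observationally correct and maximise $\bar U(\cdot,M)$.*

The hypothesis holds in their decision-theoretic setting, where the model is forecast-invariant and the agent takes a Bayes act for a probabilistic forecast. By Lemma 3, two observations suffice there.

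## 7 Discussion

Under Assumption 1 and with bounded payments, the shape of the level sets decides whether a functional can be elicited with continuous actions. Performativity leaves this criterion unchanged, but it affects the sampling. Moment equations can be enforced with two observations. Inequalities such as those defining a mode need a batch size with $I(T)<\infty$, although its mean can be close to one.

Several limitations remain. Like Boeken et al. (2025), we evaluate expected scores under a single model and assume independent observations given the forecast. A forecaster who is uncertain about the correct report is not covered. Our incentives are strict but can be very small, and we have not optimised their size. Finally, we prove the equivalences only for dominated classes, and we do not settle whether Theorem 3 needs regularity in infinite dimensions.

## References

Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. *Econometrica*, 81.

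Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20.

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Boeken, P., Zoeter, O., and Mooij, J. M. (2025). Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. *NeurIPS*. arXiv:2510.21335.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

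Chen, Y., Kash, I. A., Ruberry, M., and Shnayder, V. (2014). Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106.

Holtz, O., Nazarov, F., and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation*, 33.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Hudson, R. (2025). Joint scoring rules: Competition between agents avoids performative prediction. *AAAI*.

Hudson, R., Sosis, B., and Petrov, A. (2026). Decision-relevant predictions: Attention management with joint scoring rules. arXiv:2611.41843.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

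Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Lambert, N. S., Pennock, D. M., and Shoham, Y. (2008). Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Muandet, K., Jitkrittum, W., and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.

Oesterheld, C. and Conitzer, V. (2020). Decision scoring rules. *WINE*.

Oesterheld, C., Treutlein, J., Cooper, E., and Hudson, R. (2023). Incentivizing honest performative predictions with proper scoring rules. *UAI*.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

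Othman, A. and Sandholm, T. (2010). Decision rules and decision markets. *AAMAS*.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

Steinwart, I., Pasin, C., Williamson, R., and Zhang, S. (2014). Elicitation and identification of properties. *COLT*.

Taylor, J. (2026). Dice enterprises and polynomial approximation: Uniform query tails. arXiv:2610.38964.

## Appendix A Proofs

We use the following classical results.

- **Selection** (Kechris, 1995, Theorems 12.13 and 18.18). Let $r\mapsto C_r$ take non-empty closed values in a Polish space, with $\{r:C_r\cap O\ne\emptyset\}$ Borel for every open $O$. Then there are Borel maps $p_i$ with $\{p_i(r)\}_i$ a dense subset of $C_r$. Moreover, a Borel subset of a product of Polish spaces with non-empty compact sections has a Borel selector.
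- **Two constants.** There is $\theta\in(0,1)$ with the following property. If $H$ is entire, $|H|\le B$ on $\{|z|\le2\}$ and $|H|\le\eta$ on $[-1,0]$, where $\eta\le1\le B$, then $|H|\le\eta^\theta B$ on $[0,1]$. One can take for $\theta$ the minimum over $[0,1]$ of the harmonic measure of $[-1,0]$ in the slit disc.
- **Denjoy–Carleman** (Hörmander, 1990, Theorem 1.3.8). Let $\gamma\in C^\infty(\mathbb R)$ satisfy $\sup|\gamma^{(k)}|\le B_k^k$ for $k\ge1$, where $B_k$ is non-decreasing and $\sum_k1/B_k=\infty$. If $\gamma^{(k)}(0)=0$ for all $k\ge0$, then $\gamma\equiv0$.
- **Markov's inequality.** A polynomial $p$ of degree at most $n$ satisfies $\sup_{[0,1]}|p'|\le2n^2\sup_{[0,1]}|p|$.

### A.1 Section 3

**Proof of Lemma 1.** Take the dominating measure $\nu$ to be a probability measure, and view $\mathcal P$ as a subset of the separable space $L^1(\nu)$. Let $C_r$ be the closure of $L_r$ in $L^1(\nu)$ in the first case, and $\overline{\operatorname{aff}}\,L_r$ in the second. In both cases $C_r$ is closed and convex, and $L_r=\mathcal P\cap C_r$.

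Every relatively open subset of $\mathcal P$ is a countable union of open balls of $\mathcal P$. By Assumption 1, the set $\{r:L_r\cap O\ne\emptyset\}$ is therefore Borel for every open $O$. So there are Borel maps $p_i$ with $\{p_i(r)\}_i$ dense in the closure of $L_r$. In the second case, replace them by their rational affine combinations. Then $\{p_i(r)\}_i$ is dense in $C_r$ in both cases.

Let $(Q_j)$ be dense in $\mathcal P$, and put $d_j(r):=\inf_i\|Q_j-p_i(r)\|$. Give the unit ball $\mathbb B$ of $L^\infty(\nu)$ its compact metrisable weak-star topology. The set

$$\{(r,h)\in\mathcal R\times\mathbb B:\ \langle h,Q_j-p_i(r)\rangle\ge d_j(r)\text{ for all }i\}$$

is Borel. Its sections are compact, and non-empty by the Hahn–Banach theorem. Let $h_j(r)$ be a Borel selector. It has a jointly measurable version $h_j(r,y)\in[-1,1]$: take the limit superior of its conditional expectations along a refining, generating sequence of finite partitions of $\mathcal Y$. Define

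$$v_j(r,y):=\tfrac12\Big(h_j(r,y)-\sup_i\langle h_j(r),p_i(r)\rangle\Big).$$

If $P\in L_r$, then $Pv_j(r,\cdot)\le0$. In the second case equality holds, because a linear functional that is bounded above on an affine set is constant on it.

If $P\in\mathcal P\setminus L_r$, let $d>0$ be its distance to $C_r$, and choose $j$ with $\|P-Q_j\|<d/3$. Then $2Pv_j(r,\cdot)\ge d_j(r)-d/3\ge d/3>0$. ∎

**Proof of Lemma 2.** Since $W$ is non-decreasing, $I(T)<\infty$ implies that $W$ is finite, that $W(n)=o(n)$, and that $\sum_j\sqrt{W(2^j)/2^j}<\infty$. Put $m_j:=j+\lceil W(2^{j+4})\rceil$. Then

$$\sum_j\sqrt{m_j/2^j}<\infty .$$

Fix $j_0\ge1$ with $m_j\le2^j$ for all $j\ge j_0$. For these $j$ put $\xi_j:=\sqrt{m_j2^j}\le2^j$. Redefine $m_{j_0-1}:=0$, and put $\xi_{j_0-1}:=0$.

*Step 1: the mean function.* Let $V$ be a sum of independent random variables, of which $6m_j$ are uniform on $[0,2/\xi_j]$ for each $j\ge j_0$. The lengths of these intervals sum to $12\sum_j\sqrt{m_j/2^j}<\infty$. Hence $V$ is bounded and $\mathbb P(V\le t)>0$ for every $t>0$. Also, $V$ is non-negative and has no atoms.

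Add one more independent variable, uniform on $[0,1]$. The sum has the continuous density $\psi(t)=\mathbb P(t-1\le V\le t)$. Thus $\psi=0$ on $[-1,0]$ and $\psi>0$ on $(0,1]$.

Let $\chi$ be the characteristic function of this density. The inequality $|\sin x/x|\le\exp(-\min\{x^2,1\}/6)$ gives

$$|\chi(\xi)|\le\prod_{j\ge j_0}\exp\big(-\min\{\xi^2/2^j,\ m_j\}\big).$$

On $E_j:=\{\xi:\xi_{j-1}\le|\xi|<\xi_j\}$, the factors with indices $j-1$ and $j$ give

$$|\chi(\xi)|\le\exp\big(-m_{j-1}-\xi^2/2^j\big).\tag{1}$$

In particular $\chi$ is integrable, and $\psi(t)=\frac1{2\pi}\int\chi(\xi)e^{-i\xi t}d\xi$.

*Step 2: an unbiased expansion.* For $\xi\in E_j$ put $\lambda(\xi):=2^j$ and $\rho(\xi):=\sqrt{\lambda^2+\xi^2}$. For $k\ge0$ define

$$\phi_k(x_1,\dots,x_k):=\frac1{2\pi}\operatorname{Re}\int\chi(\xi)\frac{e^{-\lambda}}{k!}\prod_{l=1}^k(\lambda-i\xi x_l)\,d\xi,\qquad c_k:=\int|\chi(\xi)|\,e^{-\lambda}\frac{\rho^k}{k!}\,d\xi .$$

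Then $c_k>0$, and $|\phi_k|\le c_k$ on $[-1,1]^k$. On $E_j$ we have $\rho-\lambda\le\xi^2/2^{j+1}$, so (1) gives

$$b_j:=\int_{E_j}|\chi|\,e^{\rho-\lambda}\,d\xi\le\sqrt{2\pi\,2^j}\;e^{-m_{j-1}} .\tag{2}$$

Hence $\sum_kc_k=\sum_jb_j<\infty$. Let $t=\mathbb EX_1$. By independence and Fubini's theorem,

$$\sum_k\mathbb E\phi_k(X_1,\dots,X_k)=\frac1{2\pi}\operatorname{Re}\int\chi(\xi)\,e^{-\lambda}e^{\lambda-i\xi t}\,d\xi=\psi(t).$$

*Step 3: the tail.* We have

$$\sum_{k>n}c_k=\sum_{j\ge j_0}\int_{E_j}|\chi|\,e^{\rho-\lambda}\,\mathbb P(\mathrm{Poisson}(\rho)>n)\,d\xi .$$

Let $n\ge6\cdot2^{j_0}$. If $2^j\le n/6$, then $\rho\le\sqrt2\cdot2^j$ on $E_j$, and the Poisson probability is at most $e^{(e-1)\rho-n}\le e^{-n/2}$. If $2^j>n/6$, then $j>j_0$ and $m_{j-1}\ge j-1+W(n)$. By (2), the sum is therefore at most a constant times $e^{-n/2}+T(n)$. Since $W(n)=o(n)$ and $T>0$, there is a constant $C$ with

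$$\sum_{k>n}c_k\le C\,T(n)\quad\text{for all }n\ge1 .$$

*Step 4: the procedure.* Choose $\eta>0$ with $\eta C\le1$ and $\eta\sum_kc_k\le1$. With probability $\eta c_k$, draw $\max\{k,1\}$ observations and output $\phi_k/c_k$. With the remaining probability, draw one observation and output $0$. This procedure is oblivious and within $T$. It has $|S|\le1$ and $\mathbb ES=\eta\psi(t)$. ∎

**Proof of Lemma 3.** Let $\mathcal B$ be a countable algebra generating the Borel sets of $\mathcal A$. Given $f$, enumerate as $x_1,x_2,\dots$ the functions

$$(a,y)\mapsto\mathbb 1_B(a)\,v_j(f(a),y),\qquad B\in\mathcal B,\ j\ge1 .$$

Let $\mu_l$ be the mean of $x_l$ under $\pi_f\otimes K_f$. It is the $\pi_f$-integral over $B$ of the conditional moment $a\mapsto K_f(a)v_j(f(a),\cdot)$. By the monotone class theorem, an integrable function is non-positive almost everywhere if and only if its integrals over all $B\in\mathcal B$ are non-positive. So $f$ is observationally correct if and only if $\mu_l\le0$ for all $l$. In the identifiable case, the condition is $\mu_l=0$ for all $l$.

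Draw $l$ with probability $2^{-l}$. In the first case, apply Lemma 2 to $X_i=x_l(Z_i)$ and pay minus the output. The expected score is non-positive, and zero if and only if all $\mu_l\le0$.

In the identifiable case, with probability $T(1)$ draw two observations and pay $-x_l(Z_1)x_l(Z_2)$. Otherwise draw one and pay $0$. The expected score is $-T(1)\sum_l2^{-l}\mu_l^2$. ∎

**Proof of Theorem 1.** iv) ⟹ iii): We may assume $\varepsilon\le1$. Apply Lemmas 1 and 3 with $T(n)=\varepsilon/(n(n+1))$. Then $I(T)<\infty$ and $\mathbb EN_f\le1+\sum_nT(n)=1+\varepsilon$.

iii) ⟹ ii) ⟹ i): These follow from Definition 2.

i) ⟹ iv): We first prove a continuity property. Let $(N,S)$ be a procedure with $|S|\le b$. Let $\mathbb Q_m$ be finite mixtures of laws of i.i.d. sequences. Suppose that for each $n$, the law of $(Z_1,\dots,Z_n)$ under $\mathbb Q_m$ converges to $R^{\otimes n}$ in total variation. Both $S\mathbb 1\{N\le n\}$ and $\mathbb 1\{N>n\}$ depend only on the seed and $Z_1,\dots,Z_n$. Hence

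$$\limsup_m|\mathbb E_{\mathbb Q_m}S-\mathbb E_RS|\le2b\,\mathbb P_R(N>n).$$

Letting $n\to\infty$ gives

$$\mathbb E_{\mathbb Q_m}S\to\mathbb E_RS.\tag{3}$$

Identify $\mathcal A$ with $[0,1]$ by a Borel isomorphism, and let $\pi$ be uniform. Fix $r$ and let $f\equiv r$.

*Convexity.* Let $P_0,P_1\in L_r$ and $P=(1-t)P_0+tP_1$ with $t\in[0,1]$. Cut $[0,1]$ into $m$ equal intervals. For $\omega\in\{0,1\}^m$, let $K_\omega$ equal $P_{\omega_i}$ on the $i$th interval. The forecast $f$ is correct in the non-performative model $(\pi,K_\omega)$. So for every forecast $f'$,

$$\mathbb E_{\pi\otimes K_\omega}S_f\ge\mathbb E_{\pi\otimes K_\omega}S_{f'} .\tag{4}$$

Let $\mathbb Q_m$ be the law of the data when the $\omega_i$ are independent Bernoulli$(t)$ variables. Given actions $A_1,\dots,A_n$ in distinct intervals, the outcomes are i.i.d. with law $P$. Two of the actions share an interval with probability at most $n^2/m$. So (3) applies with $R=\pi\otimes P$.

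Average (4) over $\omega$ and let $m\to\infty$. This shows that $f$ maximises the expected score in the non-performative model with action distribution $\pi$ and constant kernel $P$. That model has a constant correct forecast. Therefore $f$ is observationally correct, which means $P\in L_r$.

*Closedness.* Let $P_m\in L_r$ converge to $P\in\mathcal P$. Inequality (4) holds for the constant kernels $P_m$. By (3) it holds for $P$, and $P\in L_r$ follows as before. ∎

**Proof of Proposition 1.** The closedness argument above works for any $\pi$, which proves the second claim.

For the first, regard distributions as vectors in $\ell^2(\mathcal Y)$. By Scheffé's lemma, the $\ell^2$ and total variation topologies agree on $\mathcal P$. Fix a countable dense subset of $\mathcal P$. Given $f$, consider all triples $(a,Q,\rho)$ with $Q$ in this subset and $\rho\in(0,1]$ rational, such that no $P\in L_{f(a)}$ has $\|P-Q\|_2<\rho$. The statistic

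$$\tfrac13\,\mathbb 1\{A_1=A_2=a\}\big(\rho^2-\langle\delta_{Y_1}-Q,\ \delta_{Y_2}-Q\rangle\big)$$

lies in $[-1,1]$ and has mean $\frac13\pi_f(a)^2(\rho^2-\|K_f(a)-Q\|_2^2)$. Since the level sets are closed, one of these means is positive if and only if $f$ is not observationally correct.

Draw a triple from a distribution with full support. Apply Lemma 2 to the statistic on consecutive disjoint pairs of observations, and pay minus the output. If there is no triple, pay $0$. ∎

### A.2 Section 4

**Proof of Lemma 4.** Fix $a_1\ne a_0$. Write $[r_0,r_1]$ for the forecast that equals $r_0$ at $a_0$ and $r_1$ elsewhere. Let $\alpha_i(r_0,r_1,P)$ be its expected score on data from $\delta_{a_i}\otimes P$.

Let $P_0\in L_{r_0}$ and $P_1\in L_{r_1}$. Take the kernel that equals $P_0$ at $a_0$ and $P_1$ elsewhere, so that $[r_0,r_1]$ is correct. A model may send each forecast to either $a_0$ or $a_1$, independently of the other forecasts. Hence for all $(r_0',r_1')\ne(r_0,r_1)$ and all $i,j\in\{0,1\}$,

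$$\alpha_i(r_0,r_1,P_i)\ge\alpha_j(r_0',r_1',P_j).\tag{5}$$

Take $r_0'=r_0$ and $i=j=0$. All level sets are non-empty, so the roles of $r_1$ and $r_1'$ can be exchanged. Thus $\alpha_0(r_0,r_1,P_0)$ does not depend on $r_1$. Now take $r_0'=r_0$, $r_1'\ne r_1$, $i=1$ and $j=0$ in (5). This gives $\alpha_1(r_0,r_1,P_1)\ge\alpha_0(r_0,r_1,P_0)$.

By symmetry, $\alpha_1(r_0,r_1,P_1)$ does not depend on $r_0$, and the reverse inequality holds. So the two quantities are equal. One depends only on $(r_0,P_0)$ and the other only on $(r_1,P_1)$, so both equal a constant $c$. In particular $\alpha_0(r,r,P)=c$ for $P\in L_r$.

Finally let $P\in\mathcal P\setminus L_r$ and $r^*\in\Gamma(P)$. Take the model with constant kernel $P$ that sends every forecast to $a_0$. The constant forecast $r^*$ is correct and scores $c$. The constant forecast $r$ is not observationally correct, so it scores less. ∎

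**Proof of Lemma 5.** Put $T(0):=1$. Let $h_n(Z_1,\dots,Z_n)$ be the average of $S\mathbb 1\{N=n\}$ over the seed. For $z\in\mathbb C$ define

$$R(z):=\cos^2(z)R_0+\sin^2(z)R_1,\qquad\gamma_n(z):=\int h_n\,dR(z)^{\otimes n},\qquad G_n:=\sum_{m\le n}\gamma_m .$$

These functions are entire. For $z=x+iy$, the complex measure $R(z)$ has total mass one, and its total variation is at most

$$|\cos z|^2+|\sin z|^2=\cosh 2y\le e^{2y^2}.$$

Both $h_n$ and $\sum_{m\le n}h_m$ are bounded by one. Therefore

$$|\gamma_n(x+iy)|,\ |G_n(x+iy)|\le e^{2ny^2},\qquad|\gamma_n(x)|\le T(n-1),\qquad|\gamma(x)-G_n(x)|\le T(n).\tag{6}$$

Let $\tau(w):=\min\{n\ge1:W(n)\ge w\}$, which is finite because $T(n)\to0$. We will use that $\sum_{n\ge m}n^{-3/2}\le3/\sqrt m$.

*Part a).* Let $\gamma=0$ on $[x_0-\ell,x_0]$, where $\ell>0$. With $\theta$ from the two-constants bound, put for $k\ge0$

$$w_k:=(2/\theta)^k,\qquad n_k:=\tau(w_k),\qquad d_k:=\min\Big\{\ell,\ \sqrt{\theta w_k/(32n_k)}\Big\}.$$

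For every $n$ we have $\sqrt{W(n)}\le1+\sum_{k:\,n_k\le n}\sqrt{w_{k+1}}$. Multiplying by $n^{-3/2}$ and summing gives

$$\infty=I(T)\le3+3\sum_k\sqrt{w_{k+1}/n_k}.$$

Hence $\sum_kd_k=\infty$.

Let $k\ge1$ be so large that $e^{\theta w_k/4}\ge3$. We claim that for every $x\ge x_0$,

$$|\gamma|\le e^{-w_k}\text{ on }[x_0-\ell,x]\quad\Longrightarrow\quad|\gamma|\le e^{-w_{k-1}}\text{ on }[x_0-\ell,x+d_k].\tag{7}$$

To see this, put $H(z):=G_{n_k}(x+d_kz)$. By (6), $|H|\le2e^{-w_k}\le1$ on $[-1,0]$, and $|H|\le e^{8n_kd_k^2}\le e^{\theta w_k/4}$ on $\{|z|\le2\}$. The two-constants bound and (6) then give, on $[x,x+d_k]$,

$$|\gamma|\le(2e^{-w_k})^\theta e^{\theta w_k/4}+e^{-w_k}\le3e^{-3\theta w_k/4}\le e^{-\theta w_k/2}=e^{-w_{k-1}} .$$

This proves (7).

For $J>k$, start at $x=x_0$ and apply (7) with the indices $J,J-1,\dots,k$ in turn. We obtain $|\gamma|\le e^{-w_{k-1}}$ on $[x_0,\ x_0+d_k+\dots+d_J]$. Let $J\to\infty$ and then $k\to\infty$. It follows that $\gamma=0$ on $[x_0,\infty)$. Since $\gamma$ is periodic, $\gamma\equiv0$.

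*Part b).* Apply the three-lines theorem to $\gamma_n$ on the strip between the real axis and height $2y$. By (6),

$$|\gamma_n(x+iy)|\le\sqrt{T(n-1)}\,e^{4ny^2}.$$

For $k\ge1$, Cauchy's estimate on a circle of radius $\sqrt{k/n}$ gives

$$\sup_{\mathbb R}|\gamma_n^{(k)}|\le e^{4k}(kn)^{k/2}\sqrt{T(n-1)} .\tag{8}$$

Regularity implies $W(n)\ge\kappa\sqrt n$ for some $\kappa>0$ and all large $n$. So (8) is summable over $n$, and $\gamma=\sum_n\gamma_n$ is smooth. Also $\sum_nT(n)^{1/4}<\infty$.

For all large $k$, either $W(\tau(k))=\infty$ or $\tau(k)$ lies in the range where $W(n)/\sqrt n$ is non-decreasing. In both cases $W(n)\ge k\sqrt{n/\tau(k)}$ for $n\ge\tau(k)$. Writing $n=\sigma^2\tau(k)$ with $\sigma\ge1$, we get

$$(n+1)^{k/2}\,T(n)^{1/4}\le(2\tau(k))^{k/2}\big(\sigma e^{-\sigma/4}\big)^k\le(8\tau(k))^{k/2}.$$

The last bound also holds for $0\le n<\tau(k)$. Summing (8) over $n$ therefore gives a constant $C$ with

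$$\sup|\gamma^{(k)}|\le\big(C\sqrt{k\,\tau(k)}\big)^k$$

for all large $k$. After enlarging $C$, this holds for all $k\ge1$.

Finally, $\sqrt{W(n)}\le1+\sum_{k\ge1:\,\tau(k)\le n}k^{-1/2}$. Hence

$$\infty=I(T)\le3+3\sum_k(k\,\tau(k))^{-1/2}.$$

The Denjoy–Carleman theorem applies with $B_k=C\sqrt{k\,\tau(k)}$. ∎

**Proof of Theorem 2.** The implication iii) ⟹ ii) follows from Lemmas 1 and 3, and ii) ⟹ i) from Definition 2.

Assume i) and $I(T)=\infty$. We show that every level set is flat, which contradicts the hypothesis. Fix $r$, and run the procedure of the constant forecast $r$ with all actions equal to $a_0$. Subtract the constant $c$ of Lemma 4 and rescale. This gives a procedure for observations in $\mathcal Y$ that is within $T$ and has $|S|\le1$. Its mean $g(P)$ is defined for every distribution $P$ on $\mathcal Y$, and

$$L_r=\{P\in\mathcal P:g(P)=0\}.\tag{9}$$

Let $Q\in\mathcal P\cap\operatorname{aff}L_r$. Since $L_r$ is convex, $Q=P_0+\sigma(P_1-P_0)$ for some $P_0,P_1\in L_r$ and $\sigma\ge1$. Then $(1-t)P_0+tQ\in L_r$ for $0\le t\le1/\sigma$. Lemma 5a), with $R_0=P_0$ and $R_1=Q$, gives $g(Q)=0$. So $Q\in L_r$. ∎

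**Proof of Theorem 3.** Again iii) ⟹ ii) ⟹ i) by Lemmas 1 and 3 and Definition 2. Assume i) and $I(T)=\infty$. By Lemma 1 it suffices to show that $L_r=\mathcal P\cap\overline{\operatorname{aff}}\,L_r$ for each $r$.

If $\mathcal P$ is finite-dimensional, then $\operatorname{aff}L_r$ is closed, and the proof of Theorem 2 gives the claim.

Suppose instead that $T$ is regular, and take $g$ as in (9). With $h_n$ as in the proof of Lemma 5, put $g_n(\mu):=\int h_n\,d\mu^{\otimes n}$. This is a continuous polynomial of degree at most $n$ on the space of signed measures. On probability measures we have $g=\sum_ng_n$ and $|g_n|\le T(n-1)$.

Let $p$ be any such polynomial of degree at most $n$, and write $|p|_\infty$ for the supremum of $|p|$ over probability measures. Markov's inequality on the segment from $P$ to $P'$ gives $|\partial_{P'-P}\,p(P)|\le2n^2|p|_\infty$ for all probability measures $P,P'$. Every signed measure $\mu$ of total mass zero can be written as $\frac12\|\mu\|\big((P'-P)-(P''-P)\big)$, with probability measures $P',P''$. Hence

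$$|\partial_\mu p|_\infty\le2n^2\|\mu\|\,|p|_\infty .$$

Iterating, for $\mu_1,\dots,\mu_k$ of total mass zero,

$$|\partial_{\mu_1}\cdots\partial_{\mu_k}g_n|_\infty\le(2n^2)^k\,T(n-1)\prod_{i=1}^k\|\mu_i\|.\tag{10}$$

By regularity, the right-hand side is summable over $n$.

Fix $P_0\in L_r$. By (10), for each $k\ge1$,

$$\Lambda_k(\mu):=\sum_n\partial_\mu^k\,g_n(P_0)$$

is a continuous polynomial in the mass-zero measure $\mu$. Also by (10), for every probability measure $P$ the function $t\mapsto g(P_0+t(P-P_0))$ is smooth on $[0,1]$. Its $k$th derivative at $0$ is $\Lambda_k(P-P_0)$.

For $P\in L_r$ this function is identically zero, so $P\mapsto\Lambda_k(P-P_0)$ vanishes on $L_r$. Every point of $\operatorname{aff}L_r$ outside $L_r$ lies on a line that meets $L_r$ in a segment of positive length. Being a polynomial, the map therefore vanishes on $\operatorname{aff}L_r$. By continuity it vanishes on $\overline{\operatorname{aff}}\,L_r$.

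Let $Q\in\mathcal P\cap\overline{\operatorname{aff}}\,L_r$. By the chain rule, $\gamma(u)=g\big(P_0+\sin^2(u)(Q-P_0)\big)$ vanishes at $u=0$ together with all its derivatives. Lemma 5b) gives $g(Q)=0$, and so $Q\in L_r$ by (9). ∎

### A.3 Section 5

**Proof of Theorem 4.** Enumerate $\mathcal R_0$ as $r_1,r_2,\dots$, with repetitions if necessary, and put

$$v_j(r,y):=\frac{s(r_j,y)-s(r,y)}{C(r_j)+C(r)} .$$

Then $|v_j(r,y)|\le w(y)$. By strict consistency and separability, $r\in\Gamma(P)$ if and only if $Pv_j(r,\cdot)\le0$ for all $j$.

*Part a).* The functional is given by moment inequalities, so Lemma 3 applies.

*Part b).* Define $x_l$ and $\mu_l$ as in the proof of Lemma 3. Again $f$ is observationally correct if and only if all $\mu_l\le0$. Draw $l$ with probability $2^{-l}$, and put $X_i:=x_l(Z_i)$.

Let $\bar X_k$ be the average of $X_1,\dots,X_{2^k}$. For $k\ge1$, let $\bar X_k'$ and $\bar X_k''$ be the averages of the two halves. Define

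$$D_0:=(X_1)_+,\qquad D_k:=(\bar X_k)_+-\tfrac12\big((\bar X_k')_++(\bar X_k'')_+\big)\quad(k\ge1).$$

Put $e_k:=\mathbb E(\bar X_k)_+$. For $k\ge1$ we have $D_k\le0$ by convexity, and $\mathbb ED_k=e_k-e_{k-1}$. The law of large numbers in $L^1$ gives $e_k\to(\mu_l)_+$. Hence

$$\sum_{k\ge0}\mathbb E|D_k|\le2e_0\le2\,\mathbb Ew(Y),\qquad\sum_{k\ge0}\mathbb ED_k=(\mu_l)_+ .$$

Let $q_k:=2^{-k-1}T(2^k)$ for $k\ge1$, and $q_0:=1-\sum_{k\ge1}q_k$. All $q_k$ are positive. Draw $k$ with probability $q_k$, take $2^k$ observations, and pay $-D_k/q_k$. Then $\mathbb P(N>n)=\sum_{k:\,2^k>n}q_k\le T(n)$. The payment is integrable with mean $-\sum_l2^{-l}(\mu_l)_+$, so the method is exact.

*Part c).* The level sets are convex, since they are defined by linear inequalities in a convex class. Take $Q\in(\mathcal P\cap\operatorname{aff}L_r)\setminus L_r$. As in the proof of Theorem 2, there is $P_0\in L_r$ such that $P_t:=(1-t)P_0+tQ$ lies in $L_r$ for all small $t\ge0$.

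Suppose that a method with at most $n$ observations elicits $\Gamma$. The models in Lemma 4 satisfy the moment condition, so that lemma applies. The payment for the constant forecast $r$ is integrable under $\delta_{a_0}\otimes P_{1/2}$. It is therefore integrable when each of the $n$ outcomes is drawn independently from either $P_0$ or $Q$. Expanding $P_t^{\otimes n}$ shows that its mean under $\delta_{a_0}\otimes P_t$ is a polynomial in $t$. This polynomial equals $c$ for all small $t$, and hence at $t=1$. By Lemma 4, $Q\in L_r$, a contradiction. ∎

### A.4 Section 6

**Proof of Corollary 1.** Let $u^*:=\max_f\bar U(f,M)$. By exactness, $\bar U(f,M)+\bar S(f,M)\le u^*$. Equality holds if and only if $\bar U(f,M)=u^*$ and $f$ is observationally correct. By hypothesis, such a forecast exists. ∎
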